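# Locating the Concave-Convex Transition of a Throughput Profile with an Order-Optimal Number of Adaptive Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Throughput over a dedicated connection is often concave in the round trip time (RTT) up to a transition and convex after it. Rao, Sen, Liu, Kettimuthu and Foster asked for confidence estimates for this transition. We determine their cost, up to absolute constants, when each measurement may be placed adaptively at one of $n+1$ equally spaced RTTs. The mean profile is any concave-convex function with values in $[0,1]$, and measurements are independent and sub-Gaussian with known parameter $\sigma$. We construct an interval that contains every transition with probability $1-\delta$. With probability $1-\beta$, it also excludes every RTT at which the profile violates the required shape by at least $\Delta$. For $\Delta\le\min(\sigma,1/2)$ and $\delta,\beta\le1/8$, it uses $O\big(\sigma^2\Delta^{-2}[\log n\log(1/\beta)+\log(1/\delta)]\big)$ measurements. Under Gaussian noise this budget is necessary in the worst case, and any plan fixed in advance needs at least order $n\sigma^2\Delta^{-2}$. No smoothness or parametric form is assumed. The constants in the upper bound are large.

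**Keywords:** Throughput Profile · Transition-RTT · Confidence Interval · Noisy Search

## 1 Introduction

Measurements of data transfers over dedicated connections show two regimes as the RTT grows [15, 16]. Mean throughput first follows a concave curve, and then a convex one once a buffer or credit limit takes effect. The *transition-RTT* between them tells an operator how far a configuration can be stretched.

Rao et al. [16] estimate the transition by fitting two sigmoids, and they bound the expected squared error of the fit. Such a bound does not locate the transition, since nearly equal curves can change curvature at very different places. They leave confidence estimates for the transition-RTT open.

Their testbed produces RTTs with hardware emulators, so the next RTT can be chosen after seeing earlier results. We ask how many measurements are then needed to locate the transition with a given confidence.

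The difficulty of ruling out an RTT $x$ is measured by its *margin* $\gamma(x)$. Up to a factor of two, this is the uniform distance from the true profile to the nearest profile with a transition at $x$. We seek an interval that covers the transition with probability $1-\delta$ and contains only points of margin below $\Delta$ with probability $1-\beta$. Consider $n+1$ equally spaced RTTs and independent $\sigma$-sub-Gaussian measurements, with $\Delta\le\min(\sigma,1/2)$ and $\delta,\beta\le1/8$. We prove that the smallest budget that works for all concave-convex profiles has order

$$\frac{\sigma^2}{\Delta^2}\left(\log n\,\log\frac1\beta+\log\frac1\delta\right).\tag{1.1}$$

Our lower bounds, which use Gaussian noise, give two further conclusions for fixed $\beta$:

(i) If $\delta\le1/n$, then (1.1) is within a constant factor of the cost of excluding one given RTT of margin $\Delta$, even by a procedure designed for the true profile.

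(ii) Adaptivity reduces the worst-case dependence on $n$ from linear to logarithmic.

The closest statistical work treats designs fixed in advance. Feng et al. [10] estimate the inflection point of an S-shaped function at a rate that is optimal up to a logarithm, under a local power-law condition. Multiscale methods give confidence statements about such features [5, 17]. Benchmarks attached to individual functions, like our margin, are used in [2] for the minimizer of a convex function.

Noiseless adaptive search for modes and their higher-order analogues is studied in [14]. With noise, logarithmic costs are known for level crossings of monotone sequences [4, 9, 12] and for jumps of piecewise constant functions [11]. The sharp rate for minimizing a univariate convex function is obtained in [3]. A shape constraint alone does not make noisy search cheap, since thresholding a unimodal sequence has linear cost [4]. We know of no earlier bound, sublinear in $n$, for locating the transition of an arbitrary concave-convex profile under noise.

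Bisection does not apply directly, because a nearly straight stretch gives no indication of direction. The evidence may be a narrow bump beside a sharp corner, at an unknown scale, and that bump may contain another. Our main geometric result, Lemma 3, shows that some probe always shortens the search in proportion to its cost. Lemma 4 combines such probes without knowing which one works and without paying for a union bound over the steps.

Section 2 sets out the model, and Section 3 develops the search. Section 4 derives the confidence intervals, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Profiles and Measurements

Number the RTTs $0,1,\dots,n$, with $n\ge4$. A measurement at $x$ is a fresh independent draw $Y$ from an unknown distribution with mean $f(x)\in[0,1]$. We assume that
$$\mathbf E\,e^{s(Y-f(x))}\le e^{\sigma^2s^2/2}\qquad(s\in\mathbb R)$$
for a known $\sigma>0$. For throughput divided by link capacity, $\sigma=1/2$ works for every distribution. Logarithms are natural unless marked, and $C$, $c_0$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

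We interpolate $f$ linearly between integers. An integer $m\in[0,n]$ is a *transition* if $f$ is concave on $[0,m]$ and convex on $[m,n]$. The profile is *concave-convex* if its set $M(f)$ of transitions is nonempty. It need not be monotone.

For real $a<b<c$, define the *dip* of $f$ below its chord by
$$d(a,b,c)=\frac{(c-b)f(a)+(b-a)f(c)}{c-a}-f(b).$$
For $x\in[0,n]$, let $R(x)$ be the supremum of $0$ and of $d$ over triples in $[0,x]$. Let $L(x)$ be the supremum of $0$ and of $-d$ over triples in $[x,n]$. The margin is
$$\gamma(x)=\max\{L(x),R(x)\}.$$

We use three elementary facts about a concave-convex $f$.

**(F1)** $M(f)$ contains two consecutive integers. Indeed, a transition can be moved one step to the left or right, according to the sign of the change of slope there. A transition at an end of the range can be moved inward.

**(F2)** If $d(a,b,c)>0$, every transition is less than $c$. If $d(a,b,c)<0$, every transition exceeds $a$. The function $R$ is nondecreasing and vanishes to the left of a transition, and $L$ behaves symmetrically. Hence $\gamma(x)$ does not increase as $x$ moves toward a transition.

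**(F3)** For an integer $x$, let $F_x$ be the least concave majorant of $f$ on $[0,x]$, joined to its greatest convex minorant on $[x,n]$. Then $F_x$ is a profile with a transition at $x$, and $\|F_x-f\|_\infty=\gamma(x)$. Conversely, changing $f$ by at most $e$ changes each dip by at most $2e$. So no profile with a transition at $x$ is closer to $f$ than $\gamma(x)/2$.

**Definition.** A procedure returning an interval $I\subseteq\{0,\dots,n\}$ is *$(\Delta,\delta,\beta)$-accurate* if, for every concave-convex profile and all noise distributions as above,
$$\mathbf P\{M(f)\subseteq I\}\ge1-\delta,\qquad \mathbf P\{\gamma(x)<\Delta\text{ for all }x\in I\}\ge1-\beta .$$

## 3 Throughput Profiles: Searching for the Transition

### 3.1 Readings, Certificates and Two Routines

Put $K=300$ and $\Delta_0=\Delta/(78K)$. In this section and in the proof of Theorem 1, we divide $f$ and all measurements by $\Delta_0$. The target margin thus becomes $78K$.

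A *reading* at an integer is the average of $\lceil\sigma^2/\Delta_0^2\rceil$ measurements, so its error is 1-sub-Gaussian. Between integers we interpolate two fresh readings.

We extend $f$ continuously to $\mathbb R$ with slope $1/\Delta_0$ outside $[0,n]$. No slope inside is larger, so for each $m\in M(f)$ the extension is concave on $(-\infty,m]$ and convex on $[m,\infty)$. A reading outside $[0,n]$ is an endpoint reading plus a known offset. A dip can be read with three readings, and the error is $\sqrt2$-sub-Gaussian.

A *right certificate* is a triple $a<b<c$ with *value* $d(a,b,c)$ and *bound* $c$. A *left certificate* is a triple with value $-d(a,b,c)$ and bound $a$. As in (F2), a certificate of positive value correctly bounds $M(f)$ from its side.

The first routine is a version of the multiplicative-weights method for noisy search [6, 12] that tolerates ambiguous points.

**Lemma 1.** *Suppose each of the points $1,\dots,N$ is low, high or neither, and all low points precede all high points. Add a dummy low point $0$ and a dummy high point $N+1$. Suppose a test answers "low" or "high", and is correct with probability at least $0.99$ at each low or high point. Then $O(\log(N+2))$ independent tests produce a pair $(k,k')$ with $k'\in\{k,k+1\}$ such that, with probability at least $1/10$, $k$ is not high and $k'$ is not low.*

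*Proof.* Give each of $0,\dots,N$ weight one, and perform $S=10\lceil\log_2(N+2)\rceil$ steps. At each step, test a weighted median $k$. Halve the weights of the indices $\le k$ if the answer is low, and of those $\ge k$ otherwise. Each step multiplies the total weight by at most $3/4$.

Call a step a *hit* unless $k$ and $k+1$ are both low or both high. The weight of the last low point is halved only at hits and at wrong answers in other steps. If these events number $Z$, then $2^{-Z}\le(N+1)(3/4)^S$, so $Z\ge0.31S$. The expected number of hits is therefore at least $0.3S$.

At a hit, one of $(k,k)$, $(k,k+1)$, $(k+1,k+1)$ has the required property. Choose a step and one of its three pairs uniformly at random. □

The second routine is median elimination, due to Even-Dar, Mannor and Mansour [7, 8].

**Lemma 2.** *If each of $N$ numbers can be read with $O(1)$-sub-Gaussian error, then $O(N)$ readings find one within $1$ of the largest, with probability at least $1/2$.*

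*Proof.* At stage $i\ge0$, estimate each survivor to within $(3/4)^i/8$, with failure probability $2^{-i}/12$. Keep the better half, rounding up, and stop when one remains.

By Markov's inequality, except with probability $2^{-i}/4$, the best survivor and more than half of all survivors are estimated accurately. The best surviving value then falls by at most $(3/4)^i/4$. The losses sum to at most $1$ and the failure probabilities to at most $1/2$. The cost is $O\big(N\sum_i(8/9)^i(i+1)\big)=O(N)$. □

### 3.2 Probing a Window

A *window* is an interval $W\subseteq[0,n]$ of positive length $|W|$.

**Lemma 3.** *For each $j\ge0$ there is a randomized probe of depth $j$ that takes a window $W$ and uses $O(2^j)$ readings. It returns either nothing, or one or two certificates whose bounds cut $W$ to a window of length at most $(7/8)^{2^j}|W|$.*

*Suppose $M(f)\subseteq W$ and the midpoint of $W$ has margin greater than $K$. Then there is a $j$, depending only on $f$ and $W$, for which, with probability at least $q=2^{-18}$, the probe returns certificates whose values are all at least $2\cdot2^{-j/4}$.*

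*Proof.* Rescale the RTT axis so that $W=[0,1]$. With probability $1/2$, the probe works with $-f(1-x)$ instead of $f$. This reflection preserves the shape and exchanges left with right. Let $g$ be $f$ minus the line that agrees with $f$ at $3/4$ and $7/8$. Then $g$ has the same dips as $f$, and it can be read on $[-1,1]$ with $O(1)$-sub-Gaussian error. Set
$$h_j=2^{-16\cdot2^j},\qquad\theta_j=\tfrac14-\tfrac18\,2^{-j/4}.$$

*The probes.* At depth $0$, draw $a$ uniformly from $[-1,3/4)$ and return the right certificate $(a,3/4,7/8)$. At depth $j\ge1$, write $h=h_{j-1}$, so that $h_j=h^2$, and proceed as follows.

1. Apply Lemma 1 to the multiples of $h^2/8$ in $[-1,3/4]$. Low means $g\le-32$ and high means $g\ge-30$. The test compares an estimate of $g$ with $-31$. Call the output $(x,x')$.
2. Form the candidates $a_i=x+2^ih^2$, for $i\ge0$ with $2^ih^2<3h$. With probability $1/2$ let $a=a_0$. Otherwise choose $a$ by applying Lemma 2 to the values $g(a_i)$.
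3. Put $b=x+3h$ and $c=x+3\sqrt h$. Return the left certificate $(x,3/4,7/8)$ and the right certificate $(a,b,c)$.

Return nothing if $x$ is a dummy point, if $x=3/4$, or if $[x,c]\cap W$ has no interior. The cost is $O(\log(1/h))=O(2^j)$. The new length is at most $3\sqrt h\le(7/8)^{2^j}$.

*The shape of $g$.* Now assume the hypothesis of the second assertion. With probability at least $1/2$, the orientation is such that $R(1/2)>K$. Fix such an orientation and a transition $m$, so that $0\le m<1/2$. The function $g$ is convex on $[m,\infty)$ and vanishes at $3/4$ and $7/8$. It is therefore nonnegative and nonincreasing on $[m,3/4]$.

Let $H$ be the maximum of $g$ on $[-1,3/4]$. It is attained at some $p\le m$. By concavity, $g$ is nondecreasing on $[-1,p]$, and it is nonincreasing and nonnegative on $[p,3/4]$.

We claim that $H>K$. Take $u<v<w\le1/2$ with $d(u,v,w)>K$, so that $m<w$. We may assume $v\ge m$. Indeed, if $v<m$, the chord minus $g$ is convex on $[u,m]$, zero at $u$ and positive at $v$, so it is at least as large at $m$. Now $g(v)\ge g(w)\ge0$, which gives
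$$K<\frac{w-v}{w-u}\,g(u).$$
This proves the claim if $u\ge-1$. If $u<-1$, concavity and $g(m)\ge0$ give
$$g(-1)\ge\frac{m+1}{m-u}\,g(u)\ge\frac{w-v}{w-u}\,g(u)>K.$$

*Choice of depth.* The sets
$$J_i=\{t\in[-1,3/4]:g(t)\ge\theta_iH\}$$
are nested intervals containing $p$. Their lengths are bounded away from zero, since $\theta_i<1/4$. Let $j$ be the first index with $|J_j|\ge h_j$.

If $j=0$, the probe draws $a\in J_0$ with probability at least $4h_0/7$. Its certificate then has value at least $g(a)/15\ge H/120>2$.

*Locating the bump.* Suppose $j\ge1$, and write $J_{j-1}=[\alpha,\alpha+\lambda]$ with $\lambda<h$. By concavity, $g\ge H/2$ on $[p,(p+m)/2]$. Hence $m-p<2h$, and $\alpha-\lambda>-4h>-1$. In particular, $g(\alpha)=\theta_{j-1}H$. Since $0<p-\alpha\le\lambda$, concavity gives
$$g(\alpha-\lambda)\le(2\theta_{j-1}-1)H\le-H/2<-32 .$$

Thus the first grid point is low, the last is high, and Lemma 1 applies. When it succeeds, neither output is a dummy, $g(x)<-30$ and $g(x')>-32$. The left certificate then has value at least $30/15=2$. Also $x<\alpha$ and $x'>\alpha-\lambda$, so
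$$J_{j-1}\subset(x,b).$$
Since $b<c<1/2+3/256<3/4$, it follows that
$$g(b)\le\theta_{j-1}H,\qquad g(c)\ge0.\tag{3.1}$$

*Finding a high point.* We show that $g(a)\ge\theta_jH$ with conditional probability at least $1/4$.

If $p\le x+h^2$, then $a_0\in J_j$, because $J_j$ starts to the right of $x$, contains $p$, and has length at least $h^2$.

Otherwise, the last candidate $a_i\le p$ satisfies $a_i-x>(p-x)/2$. As $x'-x\le h^2/8$, we get $(a_i-x')/(p-x')\ge3/8$. Concavity on $[x',p]$ gives $g(a_i)\ge3H/8-32$. If Lemma 2 is used and succeeds, then $g(a)\ge3H/8-33\ge H/4\ge\theta_jH$.

*The right certificate.* Suppose $g(a)\ge\theta_jH$. Since $(b-a)/(c-a)\le\sqrt h$, (3.1) gives
$$d(a,b,c)\ge\big[(1-\sqrt h)\theta_j-\theta_{j-1}\big]H\ge0.02\cdot2^{-j/4}H>2\cdot2^{-j/4}.$$
Here we used $\theta_j-\theta_{j-1}\ge0.023\cdot2^{-j/4}$ and $\sqrt h/4\le0.003\cdot2^{-j/4}$.

Both values are positive, so $[x,c]\cap W$ contains $M(f)$ and has an interior by (F1). The overall probability is at least $\frac12\min(4h_0/7,1/40)\ge q$. □

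### 3.3 Finding an RTT of Small Margin

Lemma 3 suggests trying increasing depths, as in doubling search [1], and undoing mistakes, as in [9]. Borderline cases cause two difficulties. A weak certificate might be withdrawn after much work has relied on it. A shallow probe might also succeed only after expensive ones have been paid for. We use slowly moving thresholds to make both kinds of late decision rare, whatever the true values are.

**Lemma 4.** *With $O(\log n)$ readings one can produce an integer $y\in[0,n]$ such that $\gamma(y)\le K$ with probability at least $1/4$.*

*Proof.* The procedure uses absolute integer constants $\Lambda$ and $\Lambda'$, fixed below.

*Tests and trials.* *Test $i$* of a certificate averages $\Lambda2^i$ fresh readings of its value, and passes if the average is at least $2^{-i/4}$. A *trial* of depth $j$ runs the probe of depth $j$ and applies test $j$ to each certificate returned. It succeeds if the probe returns something and all these tests pass.

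*The procedure.* Keep a pool of certificates, initially empty, each with an *age*. The current window is the part of $[0,n]$ allowed by all their bounds. The certificates that determine its ends are *active*, at most one per side, with ties going to the earliest added.

The procedure runs in *episodes*, during each of which the window is fixed. An episode has rounds $l=0,1,\dots$. Round $l$ counts as $2^l$ units of time, even if it is cut short, and has three steps.

1. Add $2^l$ to the age of each active certificate. For one created at depth $j$, run every test $i>j$ not yet run for which $2^i$ is at most its age. If any certificate fails, delete it and end the episode.
2. For each $j\le l$, put $t=l-j$ and run $\Lambda'\lceil2^{t/2}\rceil$ trials of depth $j$. Depth $j$ *qualifies* if the fraction of successes is at least
$$\varphi_t=\frac q4\left(1-2^{-(t+1)/8}\right).$$
3. If some depth qualifies, take the largest such $j$. Add the certificates of its first successful trial to the pool, with age $2^j$, and end the episode.

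Let $B=\lceil128\log n\rceil$, and choose one of the first $B$ time units uniformly at random. Stop at the start of the round containing that unit. Take the midpoint of the current window and round it up or down with equal probability to obtain $y$.

The trials of round $l$ use $O\big(\sum_{j\le l}2^j2^{(l-j)/2}\big)=O(2^l)$ readings. The tests of a certificate cost a constant times its final age, and each round creates at most two certificates and ages at most two. The total cost is therefore $O(B)$.

*Choice of $\Lambda'$.* Fix a window and a depth, with any success probability. Suppose this depth fails to qualify at index $t-1$ and qualifies at index $t$. Then one of the two observed fractions differs from the success probability by at least $(\varphi_t-\varphi_{t-1})/2$. By Hoeffding's inequality, this has probability at most $4\exp(-c_0\Lambda'q^22^{t/4})$.

Choose $\Lambda'$ so that these bounds sum to at most $1/16$ over $t\ge1$. Take it also large enough that a depth with success probability at least $q/2$ qualifies with probability at least $3/4$ in each round in which it is tried. Put $\eta=1/(32\Lambda')$.

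*Choice of $\Lambda$.* The error in test $i$ exceeds $2^{-i/4}/13$ with probability at most
$$\epsilon_i=2\exp(-\Lambda2^{i/2}/676).$$
Passing test $i$ and failing test $i+1$ requires such an error in one of the two tests, whatever the value of the certificate. Choose $\Lambda$ so that $\sum_{i\ge0}2^{i+2}\epsilon_i\le\eta$.

For the analysis, draw the outcomes of all tests $i\ge j$ when a probe of depth $j$ returns a certificate. Call the certificate *permanent* if it passes them all. A permanent certificate has positive value almost surely, since $\epsilon_i\to0$.

Call it *transient* if it passes test $j$ but fails a later test. Its *lifetime* is then $2^i$, where $i$ is the first test failed. All other certificates have lifetime $0$. Conditionally on the triple and on everything drawn before it,
$$\mathbf P\{\text{transient}\}\le\mathbf E[\text{lifetime}]\le\eta.\tag{3.2}$$

*Time lost to transient certificates.* A certificate of lifetime $2^i$ starts each of its rounds with age below $2^i$. If it is active in round $l$, it was active in all earlier rounds of that episode, so $2^l$ is at most that starting age. It is therefore active for at most twice its lifetime.

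The rounds that finish within time $B$ propose at most $4\Lambda'B$ certificates. Whether a round finishes by then is known when it starts. By (3.2), the expected number of the first $B$ time units in which a transient certificate is active is at most
$$8\Lambda'\eta B=B/4.\tag{3.3}$$

*Time spent at large margins.* Call an episode *open* if all its active certificates are permanent and its midpoint has margin above $K$. Condition on the history at the start of an open episode, including the tests already drawn. No deletion occurs in this episode, and its window contains $M(f)$.

By Lemma 3, some depth has success probability at least $q(1-2\eta)\ge q/2$. Once that depth is reached, each round ends the episode with probability at least $3/4$. So the index $\ell$ of the last round satisfies $\mathbf E\,2^\ell<\infty$. Regard the trials of all rounds as drawn independently in advance.

Let $E_1$ be the event that the selected depth is less than $\ell$. On $E_1\cap\{\ell=l\}$, some depth fails to qualify in round $l-1$ and qualifies in round $l$. This has probability at most $1/16$ and is independent of $\{\ell\ge l-1\}$. Hence
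$$\mathbf E[2^\ell;E_1]\le\frac1{16}\sum_{l\ge1}2^l\,\mathbf P\{\ell\ge l-1\}\le\frac14\mathbf E\,2^\ell .$$

Let $E_2$ be the event that the selected depth is $\ell$ and an added certificate is transient. Round $l$ proposes at most $2\Lambda'$ certificates of depth $l$. By (3.2),
$$\mathbf E[2^\ell;E_2]\le2\Lambda'\eta\sum_{l\ge0}2^l\,\mathbf P\{\ell\ge l\}\le\frac14\mathbf E\,2^\ell .$$

Put $G=(E_1\cup E_2)^c$. The episode lasts less than $2^{\ell+1}$ units, so its expected duration is at most $4\,\mathbf E[2^\ell;G]$.

Consider the part of $[0,n]$ allowed by the permanent certificates in the pool. It starts with length $n$, never grows, and has length at least $1$ by (F1). In an open episode it equals the current window. On $G$, its length is multiplied by at most $(7/8)^{2^\ell}$. Therefore, almost surely,
$$\sum_{\text{open episodes}}2^\ell\,\mathbf 1_G\le\frac{\log n}{\log(8/7)}\le8\log n .$$
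Summing the conditional bounds shows that the expected total duration of open episodes is at most $32\log n\le B/4$.

Together with (3.3), this shows that the chosen midpoint has margin at most $K$ with probability at least $1/2$. By (F2), rounding it toward a transition does not increase its margin. □

### 3.4 From One RTT to an Endpoint

Let $x^*$ be the largest integer in $[0,n]$ with $R(x^*)\le77K$.

**Lemma 5.** *Given an integer $y\in[0,n]$, a procedure using $O(\log n)$ readings returns either nothing or a right certificate in $[0,n]$ with an integer bound. If $\gamma(y)\le K$ and $x^*<n$, then with probability at least $1/200$ it returns one with value at least $K$ and bound at most $x^*+1$.*

*Proof.* Let $F=F_y$, and write $d_F$ for its dips. By (F3), $|d_F-d|\le2K$. A constant number of readings therefore estimates a dip of $F$ with error less than $3K$, with probability at least $0.995$.

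For $r,t>0$, put
$$\Phi(r)=F(y)-F(y-r),\qquad A(r)=\frac{\Phi(r)}r,\qquad S(t)=\frac{F(y+t)-F(y)}t .$$
The function $\Phi$ is convex, $A$ and $S$ are nondecreasing, and
$$D(r,t):=d_F(y-r,y,y+t)=\frac{rt}{r+t}\big(S(t)-A(r)\big).$$
In particular, the positive part of $D(r,t)$ is nondecreasing in $t$.

*First search.* The function
$$\chi(s)=-d_F(y-s,y-s/2,y)=\Phi(s)/2-\Phi(s/2)$$
is nondecreasing. Apply Lemma 1 on $1,\dots,y$, where low means $\chi\le18K$, high means $\chi\ge24K$, and the test threshold is $21K$. Since $\chi(1)=0$, a successful output $(s,s')$ satisfies $1\le s\le y$ and $\chi(s)<24K$. It also satisfies $\chi(s')>18K$ unless $s'=y+1$. If $y=0$, omit this search and all terms below that involve $s$.

*Second search.* The function
$$\psi(t)=\max\{d_F(y,y+t/2,y+t),\,D(s,t)\}$$
is nonnegative and nondecreasing. Apply Lemma 1 on $1,\dots,n-y$, where low means $\psi\le3K$, high means $\psi\ge9K$, and the threshold is $6K$. Call the output $(t,t')$. Return at random one of the triples defining $\psi(t')$, or nothing if they are undefined.

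Suppose both searches succeed. It suffices to prove
$$R(y+t)\le77K.\tag{3.4}$$
Indeed, (3.4) gives $y+t'\le x^*+1\le n$, so $\psi(t')>3K$, and one of the triples has value above $K$.

If $t=0$, (3.4) is immediate. Otherwise $\psi(t)<9K$, and we bound $D(r,t)$ for $0<r\le y$. We use the fact that a nonnegative concave function on an interval is at most twice its midpoint value.

- If $r\le s$, then $r(A(s)-A(r))$ is the height of $F(y-r)$ above the chord on $[y-s,y]$. This is at most $2\chi(s)$, so $D(r,t)\le9K+48K=57K$.
- If $s<r\le4s$, then $A(r)\ge A(s)$, so $D(r,t)\le4\cdot9K$.
- If $r>4s$, then $s'\le2s<r/2$, so $\chi(s')>18K$. Extending the chord of $\Phi$ over $[s'/2,s']$ gives
$$A(r)\ge A(s')+\Big(1-\frac{s'}r\Big)\frac{2\chi(s')}{s'}\ge A(s)+\frac{9K}s .$$
Since $S(t)-A(s)\le9K(1/s+1/t)$, we get $D(r,t)\le9K$.

Now take any $a<b<c$ in $[0,y+t]$. Its dip for $F$ is at most $0$ if $c\le y$, and at most $2\psi(t)\le18K$ if $a\ge y$. If $a<y<c$, the chord over $[a,c]$ lies at most $\max\{0,D(y-a,c-y)\}\le57K$ above the two chords over $[a,y]$ and $[y,c]$. So $d_F(a,b,c)\le75K$ in all cases. Adding $2K$ proves (3.4). □

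## 4 Confidence Estimates for the Transition-RTT

The search of Section 3 succeeds with constant probability. Its output, however, can be checked with a few readings. We therefore repeat the search to reduce $\beta$, and repeat only the check to reduce $\delta$.

**Theorem 1.** *In the model of Section 2, for all $\Delta>0$ and $\delta,\beta\in(0,1/8]$, there is a $(\Delta,\delta,\beta)$-accurate adaptive procedure that never uses more than*
$$C\left\lceil\frac{\sigma^2}{\Delta^2}\right\rceil\left(\log n\,\log\frac1\beta+\log\frac1\delta\right)$$
*measurements.*

*Proof.* We construct the upper endpoint of $I$. The lower one is obtained by reflection.

A *run* applies Lemma 4 and then Lemma 5. A *batch* makes $4000$ runs and estimates the value of each returned certificate. A constant number of readings makes all these estimates accurate to within $K/4$, with probability at least $0.99$. Among the certificates with estimate at least $3K/4$, if there are any, the batch keeps one with the smallest bound.

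Perform $N=\lceil50\log(4/\beta)\rceil$ independent batches. Let $c$ be the least integer such that at least $0.8N$ kept certificates have bound at most $c$, and let $\mathcal S$ be the list of these certificates. If there is no such $c$, the endpoint is $n$.

Otherwise, collect $\lceil C\log(1/(\delta\beta))\rceil$ independent votes. Each vote picks a uniformly random member of $\mathcal S$ and reads its value once. The vote is positive if the reading exceeds $K/4$. The endpoint is $c-1$ if more than half the votes are positive, and $n$ otherwise.

*Coverage.* Condition on $c$ and $\mathcal S$. If $c\le\max M(f)$, every value in $\mathcal S$ is nonpositive by (F2). Each vote is then positive with probability at most $0.01$. By Hoeffding's inequality, the endpoint falls below $\max M(f)$ with probability at most $\delta/2$.

*Margin.* We show that the endpoint is at most $x^*$, except with probability $\beta/2$. We may assume $x^*<n$. Each run gives a certificate with value at least $K$ and bound at most $x^*+1$ with probability at least $1/800$. So, with probability at least $0.9$, a batch is *good*: it keeps a certificate with value at least $K/2$ and bound at most $x^*+1$.

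Except with probability $\beta/4$, at least $0.8N$ batches are good. Then $c\le x^*+1$, and at least three quarters of $\mathcal S$ comes from good batches. Each vote is positive with probability at least $0.74$, so the majority is positive except with probability $\beta/4$.

Combining the two sides gives coverage $1-\delta$. It also gives $\gamma\le77K<78K$ throughout $I$ with probability at least $1-\beta$. The procedure uses $O(\log n\log(1/\beta)+\log(1/\delta))$ readings, each costing $O(\lceil\sigma^2/\Delta^2\rceil)$ measurements. □

The coverage argument remains informative if the shape assumption fails. For any $f$, except with probability $\delta/2$, an upper endpoint $c-1<n$ correctly shows that $f$ is not concave on $[0,c]$.

An operator may prefer to prescribe the length of the interval. For $1\le\varepsilon<n$, define the unknown quantity
$$\Delta_\varepsilon=\min\big\{\max(\gamma(x),\gamma(x')):x,x'\in\{0,\dots,n\},\ x'-x>\varepsilon\big\}.$$

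**Corollary 1.** *Let $\delta\le1/8$. There is a procedure, given only $n,\sigma,\varepsilon,\delta$, that returns an interval of length at most $\varepsilon$ when it stops. For every concave-convex $f$, it stops and misses a transition with probability at most $\delta$. If $\Delta_\varepsilon>0$, its expected number of measurements is at most*
$$C\left\lceil\frac{\sigma^2}{\Delta_\varepsilon^2}\right\rceil\left(\log\frac n\delta+\log\log\Big(3+\frac\sigma{\Delta_\varepsilon}\Big)\right).$$

*Proof.* At stage $i=0,1,\dots$, apply Theorem 1 with margin $\sigma2^{-i/2}$, coverage error $\delta/(2(i+1)^2)$ and $\beta=1/8$. Stop when the interval has length at most $\varepsilon$.

The coverage errors sum to less than $\delta$. Stage $i$ costs $O\big(2^i[\log(n/\delta)+\log(i+2)]\big)$. Once $\sigma2^{-i/2}\le\Delta_\varepsilon$, each stage stops with probability at least $7/8$. The expected cost is thus within a constant factor of the cost of the first such stage. □

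As an example, let $f(x)=\Theta(x/n)$ at the integers, where $\Theta$ is a fixed concave-convex $C^3$ curve with an interior inflection point $\tau$ and $\Theta'''(\tau)\ne0$. The flipped sigmoid is such a curve. Equally spaced triples between $n\tau$ and $x$ show that $\gamma(x)$ is at least of order $|x/n-\tau|^3$ once $|x-n\tau|$ exceeds a constant.

For fixed $\Theta,\sigma,\delta,\beta$, Theorem 1 then locates $\tau$ to within order $(\log n/T)^{1/6}+1/n$ from $T$ measurements, without being told the smoothness. For the fixed designs of [10], the optimal exponent in this case is $1/7$.

## 5 Limits on All Measurement Methods

**Theorem 2.** *Suppose the noise is Gaussian with variance $\sigma^2$. Let $\delta,\beta\in(0,1/8]$ and $0<\Delta\le1/2$.*

*(a) Let $f$ be concave-convex, and let $x$ be an integer with $\gamma(x)>0$. Suppose a procedure returns an interval omitting $x$ with probability at least $1/2$ under $f$, and at most $\delta$ under $F_x$. Then its expected number of measurements under $f$ is at least $\sigma^2\gamma(x)^{-2}\log(1/(4\delta))$.*

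*(b) Every $(\Delta,\delta,\beta)$-accurate procedure that uses at most $T$ measurements has*
$$T\ge c_0\,\frac{\sigma^2}{\Delta^2}\left(\log n\,\log\frac1\beta+\log\frac1\delta\right).$$

*(c) If accuracy is required only for nonincreasing profiles, then $T\ge c_0\sigma^2\Delta^{-2}\log(n/\delta)$. If, in addition, the RTTs are chosen in advance, then $T\ge c_0\,n\sigma^2\Delta^{-2}$.*

*Proof.* We use the standard change of measure (see [13]). Let $X_1,X_2,\dots$ be the RTTs chosen by a procedure with a bounded number of measurements. For two profiles $f,F$ and any event $E$ determined by the procedure, the chain rule and data processing give
$$\mathbf E_f\sum_i\frac{(f(X_i)-F(X_i))^2}{2\sigma^2}\ge\mathrm{kl}\big(\mathbf P_f(E),\mathbf P_F(E)\big),\tag{5.1}$$
where $\mathrm{kl}$ is binary relative entropy. By truncation, this extends to unbounded procedures and events on which they stop. Note that $\mathrm{kl}(1/2,u)\ge\frac12\log(1/(4u))$.

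(a) Apply (5.1) with $F=F_x$ and $E=\{x\notin I\}$, and use (F3).

(c) For $1\le k\le n-2$, consider the cliff $\tilde f_k(x)=2\Delta\,\mathbf 1\{x\le k\}$ on the integers. Its transitions are $k$ and $k+1$, and every other integer has margin at least $\Delta$. An accurate procedure therefore returns exactly $\{k,k+1\}$ with probability at least $3/4$.

Let $k$ be uniform. Comparison with the constant profile $\Delta$ bounds the mutual information between $k$ and the data by $T\Delta^2/(2\sigma^2)$. Fano's inequality gives
$$\frac{T\Delta^2}{2\sigma^2}\ge\frac34\log(n-2)-\log2 .$$
The profile $\tilde f_1$ has $\gamma(3)=\Delta$, so (a) gives
$$T\ge\sigma^2\Delta^{-2}\log(1/(4\delta)).\tag{5.2}$$
These two bounds prove the first assertion.

For the second, $\tilde f_k$ and $\tilde f_{k+1}$ differ at only one integer, $k+1$. A plan chosen in advance measures one of these $n-3$ points at most $T/(n-3)$ times in expectation. Then (5.1) gives $2T\Delta^2/((n-3)\sigma^2)\ge\mathrm{kl}(3/4,1/4)$.

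(b) For each $k\ge0$ with $2^k\le n-2$, consider the ramp
$$f_k(x)=2\Delta\,2^{-k}x\,\mathbf 1\{x\le2^k\}$$
on the integers. There are at least $\frac12\log_2n$ ramps, and each is concave-convex. The dip of $f_k$ at $(2^k,2^k+1,2^k+2)$ is $\Delta$, so $n\in I$ has probability at most $\beta$ under $f_k$. Under the zero profile, $n$ is a transition, so $n\in I$ has probability at least $1/2$.

Apply (5.1) from the zero profile to each $f_k$, and sum over $k$. Since $\sum_kf_k(x)^2\le16\Delta^2/3$ at every integer $x$,
$$\frac{8T\Delta^2}{3\sigma^2}\ge\frac14\log_2n\,\log\frac1{4\beta}.$$
Combine this with (5.2), using $\log(1/(4u))\ge\frac13\log(1/u)$ for $u\le1/8$. □

Theorems 1 and 2(b) establish (1.1). Parts (a) and (c) give statements (i) and (ii) of the introduction.

Part (a) also applies to Corollary 1. An interval of length at most $\varepsilon$ must omit one of the two points defining $\Delta_\varepsilon$. Under Gaussian noise, every procedure with the same length and coverage guarantees therefore needs at least $\sigma^2\Delta_\varepsilon^{-2}\log(1/(4\delta))$ measurements on average. So at each profile with $0<\Delta_\varepsilon\le\sigma$, the corollary is optimal up to an absolute constant once $\log(1/\delta)$ dominates its other two logarithmic terms.

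The logarithmic dependence on $n$ relies on there being only one change of curvature. If a second is allowed, the spikes $2\Delta\,\mathbf 1\{x=k\}$, $1\le k\le n-2$, become admissible. Using them in place of the ramps shows that even adaptive procedures then need at least order $n\sigma^2/\Delta^2$ measurements.

## 6 Conclusions

When RTTs can be selected sequentially and measurements are independent and sub-Gaussian, the transition of any concave-convex profile admits a finite-sample confidence interval whose cost is logarithmic in the number of available RTTs. In the stated parameter range, (1.1) gives the worst-case cost in all parameters, up to absolute constants. Greater assurance of coverage adds to the cost of the search, whereas greater assurance of finding the evidence multiplies it.

Our constants were chosen to simplify the proofs and are too large for direct use on a testbed, so a practical version remains to be developed. For nonincreasing profiles, our bounds match when $\beta$ is fixed, but the exact dependence on $\beta$ is open. Dependent measurements, as arise on shared connections, are also outside the present analysis.
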